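\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,microtype}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cor}{\mathcal C}
\newcommand{\T}{\mathsf T}
\newcommand{\dev}{\operatorname{dev}}
\title[Iterated correlation matrices: a proof by one square]{Local quadratic convergence of iterated correlation matrices: a proof by one square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Alhajj Hassan proved that iterated Pearson correlation converges quadratically to a two-class sign pattern from an explicit neighbourhood of that pattern. We give a shorter proof, with the same neighbourhood and the same constants in every dimension. The one-step estimate comes from expanding a single squared norm, and the theorem follows by one induction. No lemma on angles and no case distinction is needed. We also rederive the accompanying counterexamples to Kruskal's one-step estimate from the segment joining two sign matrices. When both class sizes are even, this segment attains the asymptotic coefficient of the theorem. If the classes are also sufficiently unequal, it contains a second fixed point inside the neighbourhood of convergence attributed to Kruskal.
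\end{abstract}
\maketitle

\section{Introduction and main results}
The CONCOR procedure of Breiger, Boorman, and Arabie~\cite{BBA} computes the correlations between the rows of a matrix and then repeats this operation on the result. The same iteration drives Chen's generalized association plots~\cite{Chen}. The limits usually observed have the form
\[
P^*=\sigma\sigma^{\T},\qquad \sigma\in\{-1,1\}^n,
\]
with $\sigma$ nonconstant, so they split the indices into two classes.

Schwartz~\cite{Schwartz} made an early study of the procedure. Convergence of every well-defined trajectory of correlation matrices was proved in dimension three by Alhajj Hassan~\cite{AH3} and in dimension four by Cheng et al.~\cite{Cheng}. In arbitrary dimension, Kruskal~\cite{Kruskal} proposed a quadratic one-step estimate near $P^*$ and deduced a convergence criterion from it. Alhajj Hassan~\cite{AH} disproved that estimate for all $n\geq4$ and established a corrected local theorem. Kruskal's statements are quoted here as they are reported in~\cite{AH}.

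The purpose of this note is to simplify the proof of the corrected theorem. The only earlier proof known to us is that of~\cite{AH}. From it we keep the alignment of the rows by sign and their comparison with the midpoint of the permitted range. Its geometric part is replaced by the nonnegativity of one square, and its analysis of the contraction factor by a direct induction. As a supplement, we shorten the construction of the counterexamples and obtain further examples for patterns whose two classes have even size.

\subsection*{Notation}
We use the notation of~\cite{AH}. The set $\E_n$ of correlation matrices consists of the Gram matrices of $n$ real unit vectors. With $\one$ the all-ones vector, $H=I_n-\frac1n\one\one^{\T}$ is the orthogonal projection that subtracts the mean. A matrix $P$ has rows $p_i$ and centered rows $x_i=p_iH$. When no $x_i$ vanishes, the next iterate $\Cor(P)\in\E_n$ is given by
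\[
\Cor(P)_{ij}=\frac{\langle x_i,x_j\rangle}{\|x_i\|\,\|x_j\|},
\]
with Euclidean norms. Fix $\sigma\in\{-1,1\}^n$ with class sizes $m,n-m\geq1$, and set
\[
\dev(P)=\max_{i,j}|P_{ij}-\sigma_i\sigma_j|,
\qquad e=\frac{8m(n-m)}{n^2}\in(0,2].
\]
In these terms,
\begin{equation}\label{eq:norm}
\|\sigma^{\T}H\|^2=n-\frac{(n-2m)^2}{n}=\frac{ne}{2}.
\end{equation}
We abbreviate $\dev(P)$ to $\eta$ and $\dev(\Cor(P))$ to $\eta^+$. Along a trajectory $P_{t+1}=\Cor(P_t)$ we write $\eta_t=\dev(P_t)$. The pattern is \emph{balanced} when $m=n/2$.

\begin{theorem}[Local quadratic convergence; {\cite[Theorem~1.1]{AH}}]\label{thm:main}
Let $n\geq2$, and suppose that $P_0\in\E_n$ satisfies
\begin{equation}\label{eq:gamma}
\eta_0<\gamma(e):=\frac{2(e+1-\sqrt{2e+1})}{e}=\frac{2e}{e+1+\sqrt{2e+1}}.
\end{equation}
Then every $P_t$ is defined and $P_t\to P^*$. The constants
\[
C=\frac1{e(1-\eta_0/2)^2},\qquad q=C\eta_0
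\]
satisfy $q<1$ and
\begin{equation}\label{eq:rate}
\eta_{t+1}\leq C\eta_t^2,\qquad \eta_t\leq C^{-1}q^{\,2^t}\qquad(t\geq0).
\end{equation}
If $P_t\ne P^*$ for all $t$, then also
\begin{equation}\label{eq:asymptotic}
\limsup_{t\to\infty}\frac{\eta_{t+1}}{\eta_t^2}\leq\frac1e.
\end{equation}
\end{theorem}

The companion result concerns Kruskal's proposed estimate
\begin{equation}\label{eq:old}
\eta^+\leq\frac{\eta^2}{e(1-\eta^2)}.
\end{equation}
A trajectory tending to $P^*$ has \emph{quadratic order} if all $\eta_t$ are positive and $\eta_{t+1}/\eta_t^2$ has a finite positive limit.

\begin{theorem}[Counterexamples and attained rates; {\cite[Theorem~1.2]{AH}}]\label{thm:examples}
\leavevmode
\begin{enumerate}
\item[(i)] For each $n\geq4$ there is a pattern, with class sizes differing by at most one, for which~\eqref{eq:old} fails at some $P\in\E_n$ with $\eta=1/3$. It also fails on a nonempty relatively open set of positive-definite correlation matrices. The trajectories of all these matrices tend to $P^*$.
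\item[(ii)] For each $n\geq3$, some trajectory tends to a sign pattern with quadratic order.
\item[(iii)] If $4\mid n$ and the pattern is balanced, then~\eqref{eq:old} fails arbitrarily near $P^*$, and some trajectory tending to $P^*$ has $\eta_{t+1}/\eta_t^2\to1/e=1/2$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:earlier} recalls the earlier argument for comparison only. The whole proof of Theorem~\ref{thm:main} is in Section~\ref{sec:bound}. Sections~\ref{sec:families} and~\ref{sec:sharp} treat Theorem~\ref{thm:examples} and the further examples.

\section{The earlier argument and its geometric lemma}\label{sec:earlier}
The proof in~\cite[\S3]{AH} places all the vectors $\sigma_ix_i$ in a ball with centre $c=(1-\eta/2)\sigma^{\T}H$ and radius $R=\sqrt n\,\eta/2$. A separate lemma bounds the angle between two points of such a ball. It distinguishes the cases $R\geq\|c\|$ and $R<\|c\|$. In the second case, it confines the ball to a half-space and estimates the angle of each point with $c$ through a distance to a line. It then decomposes both directions along and across $c$ and applies Cauchy--Schwarz to the transverse parts.

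To iterate the resulting estimate, that proof introduces a contraction factor, differentiates it, and locates the two points where it equals one. This gives linear convergence, which a second recursion improves to~\eqref{eq:rate}.

Bounding the distances and the norms of the rows separately is also possible, but gives only $\eta^+\leq\eta^2/[e(1-\eta)^2]$; see~\cite[Remark~3.3]{AH}. That bound yields neither the threshold nor the constant $C$ of Theorem~\ref{thm:main}.

\section{One square and quadratic convergence}\label{sec:bound}
Of the two rows that produce the largest new error, we estimate only the one that is less correlated with $\sigma$ after sign alignment.

\begin{proposition}[One-step bound]\label{prop:bound}
If $P\in\E_n$ and $\eta<1$, then $\Cor(P)$ is defined and
\begin{equation}\label{eq:new}
\eta^+\leq\frac{\eta^2}{e(1-\eta/2)^2}.
\end{equation}
\end{proposition}

\begin{proof}
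Each number $\sigma_i\sigma_\ell P_{i\ell}$ lies in $[1-\eta,1]$. Hence every row has entries of both signs, and $x_i\ne0$. Write
\[
\sigma_ix_i=a_iy_i,\qquad (1-\eta/2)\sigma^{\T}H=bw,
\]
with unit vectors $y_i,w$ and lengths $a_i,b>0$. The coordinates of $\sigma_ip_i-(1-\eta/2)\sigma^{\T}$ have modulus at most $\eta/2$, and centering does not increase norms. Thus $\|a_iy_i-bw\|^2\leq n\eta^2/4$.

Choose an entry $(i,j)$ where $\Cor(P)$ attains its deviation, so that $\eta^+=1-\langle y_i,y_j\rangle$. By symmetry, assume $\langle y_i,w\rangle\leq\langle y_j,w\rangle$. Since $\|y_i+y_j\|^2=4-2\eta^+$,
\begin{equation}\label{eq:square}
\begin{aligned}
0\leq\Bigl\|a_iw-\frac b2(y_i+y_j)\Bigr\|^2
&=a_i^2+b^2-a_ib\langle y_i+y_j,w\rangle-\frac{b^2\eta^+}{2}\\
&\leq\|a_iy_i-bw\|^2-\frac{b^2\eta^+}{2}
\leq\frac{n\eta^2}{4}-\frac{b^2\eta^+}{2}.
\end{aligned}
\end{equation}
By~\eqref{eq:norm}, $b^2=\frac{ne}{2}(1-\eta/2)^2$, and~\eqref{eq:new} follows.
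\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $s=\sqrt{2e+1}<3$, both expressions in~\eqref{eq:gamma} equal $\gamma=2(s-1)/(s+1)$. Hence $\gamma<1$ and
\[
\eta_0<\gamma=e(1-\gamma/2)^2<e(1-\eta_0/2)^2=C^{-1},
\]
so $q<1$. Suppose that $P_t\in\E_n$ is defined and $\eta_t\leq C^{-1}q^{2^t}$, as is the case for $t=0$. Then $\eta_t\leq\eta_0<1$. By Proposition~\ref{prop:bound}, $P_{t+1}\in\E_n$ is defined and
\[
\eta_{t+1}\leq\frac{\eta_t^2}{e(1-\eta_t/2)^2}\leq C\eta_t^2\leq C^{-1}q^{\,2^{t+1}}.
\]
This induction proves~\eqref{eq:rate}, and so $\eta_t\to0$. The first inequality of the last display then gives~\eqref{eq:asymptotic}.
\end{proof}

\begin{remark}[Bounded initial matrices]
Membership of $P_0$ in $\E_n$ served only to bound its entries. The argument therefore also covers the extension to $P_0\in[-1,1]^{n\times n}$ with $\eta_0<\gamma(e)$, noted in~\cite[Remark~3.4]{AH}.
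\end{remark}

\subsection*{Comparison of the two proofs}
The bound~\eqref{eq:new} and the midpoint estimate in the first paragraph of its proof are from~\cite[Proposition~3.2]{AH}. The new step is~\eqref{eq:square}, which takes the place of the entire geometric lemma. It is linear in the unknown $\eta^+$. No cosine has to be recovered from a square root, so no sign has to be determined. This is why the half-space argument and the case distinction disappear. The second row enters only through its direction $y_j$, so there are no two angle estimates to combine and no orthogonal decomposition.

Two classical ideas lie behind the choice of the square. Testing a sum of vectors against one fixed direction is the device of the reverse triangle inequality of Diaz and Metcalf~\cite{DM}; see also~\cite{Dragomir}. Exchanging the lengths attached to two unit vectors, $\|ay-bw\|=\|aw-by\|$, is the symmetry lemma used in deriving the Poisson kernel~\cite[Chapter~1]{ABR}. In~\eqref{eq:square} we make this exchange and then replace $y_i$ by the average of $y_i$ and $y_j$.

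\section{Invariant segments and counterexamples}\label{sec:families}
Take a second sign vector $\tau\ne\pm\sigma$ and consider
\[
Q(\eta)=\Bigl(1-\frac\eta2\Bigr)\sigma\sigma^{\T}+\frac\eta2\,\tau\tau^{\T}\in\E_n,
\qquad 0\leq\eta\leq2.
\]
Its $(i,j)$ entry is $\sigma_i\sigma_j$ if $\sigma_i\tau_i=\sigma_j\tau_j$, and $(1-\eta)\sigma_i\sigma_j$ otherwise. Thus $\dev(Q(\eta))=\eta$. These are the Gram matrices of repeated vectors $\pm u,\pm v$ used in~\cite[\S4]{AH}, except that $u$ and $-u$ need not occur equally often. Put
\[
A=\|\sigma^{\T}H\|^2,\qquad B=\|\tau^{\T}H\|^2,\qquad
D=\langle\sigma^{\T}H,\tau^{\T}H\rangle.
\]

\begin{proposition}[The recurrence on a segment]\label{prop:segment}
Let $0\leq\eta<1$ and $z=\eta/(2-\eta)$. Then
\begin{equation}\label{eq:rho}
\Cor(Q(\eta))=Q(1-\rho),\qquad
\rho=\frac{A-z^2B}{\sqrt{(A+z^2B)^2-4z^2D^2}}.
\end{equation}
If $AB>D^2$ and $0<\eta_0<\gamma(e)$, the trajectory of $Q(\eta_0)$ tends to $P^*$ with quadratic order.
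\end{proposition}

\begin{proof}
Here $\sigma_ix_i=(1-\eta/2)(\sigma\pm z\tau)^{\T}H$, where the sign is $\sigma_i\tau_i$. Both vectors occur, and they are nonzero by Proposition~\ref{prop:bound}. The cosine between them is $\rho$, which proves~\eqref{eq:rho}. Consequently
\[
\eta^+(1+\rho)=1-\rho^2=\frac{4z^2(AB-D^2)}{(A+z^2B)^2-4z^2D^2}.
\]
Under the additional hypotheses, Theorem~\ref{thm:main} gives $\eta_t\leq\eta_0$ and $\eta_t\to0$. The last display shows that all $\eta_t$ are positive. Since $\rho\to1$ and $z/\eta\to1/2$ as $\eta\to0$, it also gives $\eta_{t+1}/\eta_t^2\to(AB-D^2)/(2A^2)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}\textup{(i)} and \textup{(ii)}]
Let $\sigma$ and $\tau$ consist of the first $n$ terms of the periodic sequences with periods $(1,-1)$ and $(1,1,-1,-1)$. Summing the coordinates of $\sigma$, of $\tau$, and of their product gives
\[
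\begin{array}{c|cccc}
n\bmod4&0&1&2&3\\ \hline
B/A&1&1&1-4/n^2&1\\
D/A&0&1/(n+1)&0&-1/(n-1)
\end{array}
\]
Thus $AB>D^2$ for every $n\geq3$, and (ii) follows from Proposition~\ref{prop:segment}.

Now let $n\geq4$ and $\eta=1/3$, so that $z=1/5$. For even $n$, we have $D=0$ and $B/A\geq8/9$, whence $\rho\leq217/233$. For odd $n$, we have $B=A$ and $|D|/A\leq1/6$, whence $\rho<24/\sqrt{673}$. Both bounds are below $14/15$. Since $e\geq2(1-1/25)=48/25$,
\[
\eta^+>\frac1{15}>\frac1{8e}=\frac{\eta^2}{e(1-\eta^2)}.
\]
Moreover $\sqrt{2e+1}>2$, so $\gamma(e)>2/3>\eta$ and Theorem~\ref{thm:main} applies.

For the open set we perturb as in~\cite{AH}. The failure of~\eqref{eq:old} and the condition $\eta<\gamma(e)$ are strict inequalities between functions continuous near $Q(1/3)$. For small $\varepsilon>0$, they hold at the positive-definite matrix $(1-\varepsilon)Q(1/3)+\varepsilon I_n$. They and positive definiteness then persist on a neighbourhood of it among symmetric matrices with unit diagonal.
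\end{proof}

\section{Even class sizes and sharpness}\label{sec:sharp}
When each class can be halved, the recurrence differs from the bound~\eqref{eq:new} by a single term in the denominator.

\begin{proposition}[An exact recurrence]\label{prop:exact}
Suppose that both class sizes are even, and choose $\tau$ with sum zero on each class. For $0<\eta<1$, the matrix $Q(\eta)$ satisfies
\begin{equation}\label{eq:exact}
\eta^+=\frac{\eta^2}{e(1-\eta/2)^2+\eta^2/2}.
\end{equation}
It violates~\eqref{eq:old} whenever $0<\eta<4e/(5e+2)$. For $0<\eta_0<\gamma(e)$, the trajectory of $Q(\eta_0)$ tends to $P^*$ and $\eta_{t+1}/\eta_t^2\to1/e$.
\end{proposition}

\begin{proof}
Now $A=ne/2$, $B=n$, and $D=0$. So~\eqref{eq:rho} gives $\eta^+=4z^2/(e+2z^2)$, which is~\eqref{eq:exact}. Subtracting the denominator in~\eqref{eq:exact} from $e(1-\eta^2)$ leaves $\eta\bigl(e-(5e+2)\eta/4\bigr)$, which is positive in the stated range. The last assertion follows from Theorem~\ref{thm:main} and~\eqref{eq:exact}.
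\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:examples}]
If $4\mid n$, a balanced pattern has two classes of even size and $e=2$. Part (iii) is this case of Proposition~\ref{prop:exact}.
\end{proof}

The convergence threshold attributed to Kruskal in~\cite[\S3]{AH} is
\[
\beta(e)=\frac{\sqrt{1+4e^2}-1}{2e},
\]
the positive root of $\eta=e(1-\eta^2)$. The examples in~\cite{AH} do not decide whether $\eta_0<\beta(e)$ forces convergence to $P^*$. In general it does not.

\begin{corollary}[A fixed point below Kruskal's threshold]\label{cor:fixed}
If both class sizes are even and $e<2$, then $\Cor$ has a fixed point in $\E_n$ with deviation $\eta_*=2e/(2+e)>0$. If moreover $e<2/3$, then $\eta_*<\beta(e)$.
\end{corollary}

\begin{proof}
We have $\eta_*<1$ and $\eta_*=e(1-\eta_*/2)$. At $\eta=\eta_*$, the denominator in~\eqref{eq:exact} therefore equals $\eta_*$, and $Q(\eta_*)$ is fixed by~\eqref{eq:rho}. If $e<2/3$, then $\eta_*<1/2$. Hence $\eta_*=e(1-\eta_*/2)<e(1-\eta_*^2)$, that is, $\eta_*<\beta(e)$.
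\end{proof}

For instance, class sizes $2$ and $20$ give $e=80/121<2/3$ and $\eta_*=80/161$. The planar Gram vectors of these fixed points have a scalar centered scatter matrix. The same mechanism produces the rank-two family of Cheng et al.~\cite[\S3]{Cheng} in dimension four.

\subsection*{Sharpness and scope}
Theorem~\ref{thm:main} has been proved for every $n\geq2$ and every two-class pattern. The sharpness statements of this section require both class sizes to be even. For such patterns the coefficient $1/e$ in~\eqref{eq:asymptotic} is optimal. If they are also unbalanced, no threshold larger than $2e/(2+e)$ can replace $\gamma(e)$, and the ratio of these two numbers tends to $1$ as $e\to0$. We do not determine the optimal threshold.

\end{document}
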